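\documentclass{article}

\usepackage{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\hc}{hc}
\DeclareMathOperator{\leaves}{Leaves}
\DeclareMathOperator{\roots}{Roots}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\HI}{H_{\mathrm{I}}^{\cO}}
\newcommand{\HII}{H_{\mathrm{II}}^{\cO}}
\newcommand{\mI}{m_{\mathrm{I}}}
\newcommand{\mII}{m_{\mathrm{II}}}

\title{Exact Conditions and Near-Optimal Algorithms\\ for Inverting Bayesian Networks}
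\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An inversion of a generative Bayesian network is a recognition network that can represent all of its posteriors. Van Oostrum, van Hintum and Ay gave a necessary and a sufficient condition for this in terms of perfectness, which agree when the generative network has one root. They asked for a single condition covering all networks, and for the smallest number of edges of an inversion. We give such a condition: perfectness has to be replaced by the requirement that an unshielded triple is a v-structure exactly when both its ends are observed. We then show that the smallest number of edges is NP-hard to compute and, under the Small Set Expansion Hypothesis, hard to approximate within any constant. On the positive side, we approximate it in polynomial time within a factor $O(\log^{3/2} n)$ for every network on $n$ nodes. The same algorithm approximates the smallest number of edges of a chordal supergraph of an arbitrary graph within $O(\log^{3/2} n)$. The best previous ratios known to us are $O(\sqrt{n}\log^{3.5} n)$ and, for maximum degree $d$, $O(\sqrt{d}\log^4 n)$.
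\end{abstract}

\section{Introduction}

In amortised inference, a generative model on a directed acyclic graph (DAG) $G$ is paired with a recognition model on a second DAG $G'$. The leaves of $G$ are observed, and $G'$ is meant to describe the remaining variables given the leaves. We call $G'$ an \emph{inversion} of $G$ when it can do so exactly, for every distribution that factorises over $G$. Two questions arise: which graphs are inversions, and how sparse can an inversion be?

\citet{oostrum2022} approach the first question through \emph{perfect} DAGs, those in which any two parents of a node are joined. By their Theorem 2, $G'$ represents all distributions of $G$ if it has a perfect subgraph whose skeleton contains the moral graph of $G$. Their Theorem 3 is a partial converse. It assumes that $G'$ contains all reversed edges of $G$, and finds such a perfect subgraph on each set formed by a node and its descendants. For networks with several roots, neither condition is both necessary and sufficient. Closing this gap and determining the smallest number of edges are the first two problems posed in their conclusion.

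We address both problems. Theorem \ref{thm:main} characterises the inversions of every DAG by a variant of perfectness, without assuming that the edges of $G$ are reversed. Theorem \ref{thm:labels} gives a version with edge labels that makes no assumption on the position of the leaves either. Theorem \ref{thm:hard} shows that sparsest inversions are hard to find. Theorem \ref{thm:approx}, which takes most of the work, finds one that is optimal up to a factor $O(\log^{3/2} n)$.

Inclusion between the models of two DAGs can be tested by d-separation, and \citet{chickering2002} characterised it by sequences of edge operations. For a fixed node ordering there is a unique smallest DAG whose model includes that of $G$ \citep{pearl1988}, and \citet{pena2011} computes it by edge reversals. These descriptions involve trails or sequences of unbounded length, whereas our conditions concern triples of nodes in a subgraph.

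\citet{webb2018} construct inversions by simulating variable elimination on the moral graph. Our description of the parents of a latent node is essentially their construction, and our description of the parents of an observed node is an instance of the ordered Markov blankets of \citet{richardson2003}. Theorem \ref{thm:main} turns these two descriptions into one local condition. The inversions of Webb et al.\ are minimal in the sense that no edge can be deleted, which gives no comparison with the inversions arising from other orderings.

Choosing the ordering is closely related to \emph{chordal completion}, the problem of finding a chordal supergraph with the fewest edges in total. This problem is NP-hard \citep{yannakakis1981}, and hard to approximate within any constant under the Small Set Expansion Hypothesis \citep{wu2014}. For a graph with $n$ nodes, $m$ edges and maximum degree $d$, the nested dissection algorithm of \citet{agrawal1993} has ratio $O(\min\{\sqrt d\log^4 n,\ m^{1/4}\log^{3.5}n\})$; see \citet{cao2016} for an account. We know of no earlier polylogarithmic ratio for unbounded degree. That case matters here, because moralisation turns every parent set into a clique. Theorem \ref{thm:elim} removes the dependence on the degree.

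\subsection{Example}

The network $G$ in Figure \ref{fig:example} has two roots. The graph $G_1$ contains the reversed edges of $G$, joins $z_1$ to $z_2$, and is complete on each root together with its descendants. It therefore meets the necessary condition of \citet{oostrum2022}. Yet it is not an inversion, since $x_3$ carries information about $z_1$ once $x_1$ and $x_2$ are known.

The graph $G_2$ is an inversion, and is their example of one that fails their sufficient condition. It has two pairs of nodes that are not joined. At each common neighbour of the observed pair $x_1,x_3$ the two arrows meet head to head. For the pair $x_1,z_2$ this happens at no common neighbour. We will show that this pattern describes all inversions. In $G_1$ it is violated by $z_1\to z_2\leftarrow x_3$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,minimum size=.63cm,inner sep=0}]
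\foreach \k/\sh/\lab in {a/0/G, b/4.4/G_1, c/8.8/G_2}{
  \node[v] (x1\k) at (\sh,0) {$x_1$};
  \node[v] (x2\k) at (\sh+1.4,0) {$x_2$};
  \node[v] (x3\k) at (\sh+2.8,0) {$x_3$};
  \node[v] (z1\k) at (\sh+.7,1.3) {$z_1$};
  \node[v] (z2\k) at (\sh+2.1,1.3) {$z_2$};
  \node at (\sh-.1,1.8) {$\lab$};
}
\foreach \s/\t in {z1/x1,z1/x2,z2/x2,z2/x3} {\draw[->] (\s a) -- (\t a);}
\foreach \s/\t in {x1/z1,x2/z1,x2/z2,x3/z2,z1/z2,x1/x2,x3/x2}{
  \draw[->] (\s b) -- (\t b);
  \draw[->] (\s c) -- (\t c);
}
\draw[->,red] (x3c) -- (z1c);
\end{tikzpicture}
\caption{A generative network $G$, a graph $G_1$ that does not invert it, and an inversion $G_2$.}
\label{fig:example}
\end{figure}

\section{Notation}

\subsection{Graph theory}

All graphs are finite, inclusions need not be strict, and logarithms have base $2$. Two nodes are \emph{joined} if there is an edge between them in either direction. A \emph{trail} is a sequence of distinct nodes in which consecutive nodes are joined. We write $G[A]$ for the subgraph induced by $A$.

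Let $G=(N,E)$ be a DAG. We write $\pa_G(s)$ for the parents of $s$, $\fa_G(s)=\pa_G(s)\cup\{s\}$ for its family, and $\an_G(s)$ for its ancestors, including $s$ itself. The nodes without parents form $\roots(G)$ and those without children form $\leaves(G)$. Reversing all edges gives $G^*$, and forgetting their directions gives the skeleton $G^\sim$. In the \emph{moral graph} $G^\rM$ two nodes are joined when they lie in a common family. The \emph{common-ancestor graph} $G^\rB$ is the undirected graph on $\leaves(G)$ that joins two leaves when they have a common ancestor. An \emph{unshielded triple} is a trail $(a,b,c)$ whose ends $a,c$ are not joined. It is a \emph{v-structure} if $a\to b\leftarrow c$. Thus a DAG is perfect when none of its unshielded triples is a v-structure.

An \emph{ordering} is a bijection $\cO\colon N\to\{1,\dots,|N|\}$. If $\cO(s)<\cO(t)$ we write $s<t$, and call $s$ \emph{older} and $t$ \emph{younger}. The ordering is \emph{topological} for a DAG if all edges point from older to younger nodes.

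Now let $F$ be an undirected graph. A \emph{connected set} is a non-empty set of nodes inducing a connected subgraph. The \emph{neighbours} of a set $K$ are the nodes outside $K$ joined to a node of $K$; they form the set $\partial K$. Given an ordering, we put
\begin{equation}
C_F(s)=\text{the component of $s$ in }F[\{u:u\geq s\}],\qquad \Pi_F(s)=\partial C_F(s),
\end{equation}
and omit $F$ when it is clear. Every connected set with oldest node $s$ lies in $C(s)$. We have $t\in\Pi(s)$ if and only if $t<s$ and some trail from $t$ to $s$ has all its interior nodes younger than $s$. The DAG with parent sets $\Pi(s)$ is the \emph{elimination DAG} of $F$. The \emph{width} of the ordering is $\max_s|\Pi(s)|$, and the least possible width is the \emph{treewidth} $\tw(F)$. Restricting an ordering to an induced subgraph does not increase its width.

\subsection{Probability on graphs}

Each node carries a state space. This is either a finite set with at least two elements and counting measure, or a real vector space of positive finite dimension with Lebesgue measure. We let $\cP^G$ consist of the distributions with a density of the form $\prod_{s\in N}k^s(x_s\mid x_{\pa_G(s)})$, where each $k^s$ is a conditional density.

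\section{Problem statement}

Given $G=(N,E)$, we write $L=\leaves(G)$ for the observed nodes and $Z=N\setminus L$ for the latent nodes. \citet{oostrum2022} formulate two goals for a DAG $G'$ on $N$.

\medskip\noindent\textbf{Goal I.} $L\subset\roots(G')$, and for every $P\in\cP^G$ some version of the conditional distribution of $X_Z$ given $X_L$ has a density of the form $\prod_{s\in Z}k^s(x_s\mid x_{\pa_{G'}(s)})$.

\medskip\noindent\textbf{Goal II.} $\pa_{G'}(s)\subset L$ for all $s\in L$, and $\cP^{G'}\supset\cP^G$.

\medskip\noindent
We want to describe the graphs that satisfy each goal, and to find ones with few edges. The smallest possible numbers of edges are denoted $\mI(G)$ and $\mII(G)$. An ordering is \emph{admissible} if all nodes of $L$ are older than all nodes of $Z$. Whenever $\pa_{G'}(s)\subset L$ for all $s\in L$, moving $L$ to the front of a topological ordering of $G'$ gives an admissible topological ordering.

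\section{Preliminaries}

The results of this section are known.

\begin{lemma}[\citealp{rose1976}]\label{lem:elim}
Fix an ordering of an undirected graph $F$. The elimination DAG is the smallest perfect DAG that has this topological ordering and whose skeleton contains $F$.
\end{lemma}

\begin{lemma}[\citealp{oostrum2022}, Proposition 1]\label{lem:goals}
Let $G'$ be a DAG with $L\subset\roots(G')$, and fix a topological ordering of $G'$. Then $G'$ satisfies Goal I if and only if adding all edges $s\to t$ with $s,t\in L$ and $s<t$ produces a DAG that satisfies Goal II.
\end{lemma}

For an ordering $\cO$ of $N$, put $\tau(w)=\min\{\cO(v):w\in\an_G(v)\}$. Let $M_i$ be the undirected graph on $N$ in which two nodes are joined when they lie in a family $\fa_G(w)$ with $\tau(w)\leq i$. Up to isolated nodes, this is the moral graph of the subgraph induced by the ancestors of the $i$ oldest nodes. We have $M_1\subset\dots\subset M_{|N|}=G^\rM$.

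\begin{lemma}\label{lem:parents}
Let $\cO$ be a topological ordering of $G'$. Then $\cP^{G'}\supset\cP^G$ if and only if $\pa_{G'}(s)\supset\Pi_{M_{\cO(s)}}(s)$ for all $s\in N$.
\end{lemma}
\begin{proof}
By Theorem 1 of \citet{oostrum2022}, the inclusion holds if and only if, for every $s$, the set $\pa_{G'}(s)$ d-separates $s$ in $G$ from the remaining older nodes. By the moralisation criterion of \citet{lauritzen1990}, this d-separation is equivalent to ordinary separation in $M_{\cO(s)}$. In that graph every trail from $s$ to an older node meets $\Pi(s)$, and each node of $\Pi(s)$ is reached by a trail containing no other node older than $s$. So the separation holds exactly when $\pa_{G'}(s)\supset\Pi(s)$.
\end{proof}

\begin{lemma}[\citealp{feige2008}]\label{lem:fhl}
There are a constant $c_0$ and a polynomial-time algorithm that, given a graph of treewidth $w$, finds an ordering of width less than $c_0(w+1)\sqrt{\log(w+2)}$.\footnote{The result is usually stated for tree decompositions, which are converted to orderings of no larger width in polynomial time. Apart from calls to this algorithm, our algorithms are deterministic. If it is implemented with randomised rounding, we repeat each call and keep the best answer, and our bounds then hold with high probability.}
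\end{lemma}

\section{Results}

\subsection{Conditions in terms of perfectness relative to the leaves}

\begin{definition}
A DAG on $N$ is \emph{$L$-perfect} if each of its unshielded triples is a v-structure exactly when both ends of the triple lie in $L$.
\end{definition}

For $|L|\leq1$ this is ordinary perfectness.

\begin{theorem}\label{thm:main}
Let $G,G'$ be DAGs on $N$, and let $L=\leaves(G)$.
\begin{itemize}
\item[(a)] $G'$ satisfies Goal I if and only if $L\subset\roots(G')$ and $G'$ has an $L$-perfect subgraph $H$ with $H^\sim\supset G^\rM$.
\item[(b)] $G'$ satisfies Goal II if and only if $\pa_{G'}(s)\subset L$ for all $s\in L$ and $G'$ has an $L$-perfect subgraph $H$ with $H^\sim\supset G^\rM\cup G^\rB$.
\end{itemize}
\end{theorem}

We derive the theorem from two propositions about the following graphs. Fix an admissible ordering $\cO$. For $s\in L$, let $D(s)$ be the component of $s$ in $G^\rB[\{t:t\leq s\}]$. Define the DAG $\HII$ by
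\begin{equation}\label{eq:canonical}
\pa_{\HII}(s)=\begin{cases}\Pi_{G^\rM}(s)&\text{if }s\in Z,\\ D(s)\setminus\{s\}&\text{if }s\in L,\end{cases}
\end{equation}
and obtain $\HI$ from it by deleting the edges within $L$.

\begin{proposition}\label{prop:canonical}
Let $\cO$ be an admissible topological ordering of $G'$. Then $G'$ satisfies Goal II if and only if $G'\supset\HII$. It satisfies Goal I if and only if $L\subset\roots(G')$ and $G'\supset\HI$.
\end{proposition}
\begin{proof}
The second statement follows from the first by Lemma \ref{lem:goals}. For the first, we show that the sets in \eqref{eq:canonical} are those of Lemma \ref{lem:parents}. Every node is an ancestor of a leaf, so $M_{\cO(s)}=G^\rM$ for $s\in Z$.

Let $s\in L$, and work in $M_{\cO(s)}$. For $t\in D(s)$ put $U_t=\an_G(t)\setminus\{t\}\subset Z$, and let
\[
K=\{s\}\cup\bigcup_{t\in D(s)}U_t .
\]
If $U_t$ is non-empty, it is connected and has $t$ as a neighbour. This is because $\pa_G(t)$ is complete and each node of $U_t$ has a directed path to $\pa_G(t)$. If $t,t'\in D(s)$ are joined in $G^\rB$, then $U_t$ and $U_{t'}$ intersect. Since $D(s)$ is connected in $G^\rB$, it follows that $K$ is connected and $D(s)\setminus\{s\}\subset\partial K$.

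Conversely, let $v$ be joined to $u\in K$. Then $u$ and $v$ are both ancestors of some leaf $t'\leq s$. As $u$ is also an ancestor of a node of $D(s)$, we get $t'\in D(s)$, and hence $v\in K\cup D(s)$. Thus $\partial K=D(s)\setminus\{s\}$. These neighbours are all older than $s$, and $s$ is the oldest node of $K$. Therefore $K=C(s)$ and $\Pi(s)=D(s)\setminus\{s\}$.
\end{proof}

\begin{proposition}\label{prop:smallest}
Among the $L$-perfect DAGs with a given admissible topological ordering $\cO$, the smallest whose skeleton contains $G^\rM$ is $\HI$, and the smallest whose skeleton contains $G^\rM\cup G^\rB$ is $\HII$.
\end{proposition}
\begin{proof}
No two leaves are joined in $G^\rM$, so the younger end of each edge of $G^\rM$ lies in $Z$. The two skeletons therefore contain the stated graphs.

Let $(a,b,c)$ be an unshielded triple of $\HI$ or $\HII$, with $a<c$. Suppose first that $c\in Z$. If the triple were a v-structure, then $b\in Z$ and $a,c\in\Pi_{G^\rM}(b)$. Lemma \ref{lem:elim} would give $a\in\Pi_{G^\rM}(c)$, so $a$ and $c$ would be joined. Suppose next that $c\in L$, so that also $a\in L$. If the triple were not a v-structure, then $b<c$. All three nodes would be leaves, so the graph is $\HII$ and $b\in D(c)$. The set $D(\max\{a,b\})$ is connected in $G^\rB$, contains $a$ and $b$, and consists of nodes older than $c$. Hence $a\in D(c)$, and again $a$ and $c$ would be joined. So both graphs are $L$-perfect.

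Now let $H$ be $L$-perfect with topological ordering $\cO$ and $H^\sim\supset G^\rM$. Let $s\in Z$ and $t\in\Pi_{G^\rM}(s)$. Take a shortest trail in $H$ from $t$ to $s$ whose interior nodes are younger than $s$. If it has interior nodes, the youngest of them is the middle of an unshielded triple that is a v-structure. This is impossible, because no node of the trail other than $t$ can lie in $L$. Thus $t\to s$ in $H$, and $H\supset\HI$.

Assume in addition that $H^\sim\supset G^\rB$. Let $s\in L$ and $t\in D(s)\setminus\{s\}$, and take a shortest trail from $s$ to $t$ in $H[\{u:u\leq s\}]$. If it has at least three nodes, it starts with an unshielded triple $(s,b,c)$ of leaves. Then $s\to b$ by $L$-perfectness, which contradicts $b<s$. Thus $t\to s$ in $H$, and $H\supset\HII$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On either side of either equivalence, $G'$ has an admissible topological ordering $\cO$, which is also topological for every subgraph of $G'$. By Proposition \ref{prop:smallest}, a subgraph $H$ as in (a) exists if and only if $G'\supset\HI$, and one as in (b) exists if and only if $G'\supset\HII$. Now apply Proposition \ref{prop:canonical}.
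\end{proof}

\subsection{Conditions for arbitrary pairs of DAGs}

If the leaves may have latent parents in $G'$, there is still a condition on triples. It records the stage at which each edge appears.

\begin{theorem}\label{thm:labels}
Let $G,G'$ be DAGs on $N$ and let $\cO$ be a topological ordering of $G'$. Then $\cP^{G'}\supset\cP^G$ if and only if there is a perfect DAG $H$ with topological ordering $\cO$ and $H^\sim\supset G^\rM$, together with integer labels $\lambda\{t,s\}$ on its edges, such that for distinct $t,s$:
\begin{itemize}
\item[(i)] $\lambda\{t,s\}\leq\tau(w)$ whenever $t,s\in\fa_G(w)$,
\item[(ii)] $\lambda\{t,s\}\leq\max(\lambda\{t,u\},\lambda\{s,u\})$ whenever $t\to u\leftarrow s$ in $H$,
\item[(iii)] if $t\to s$ in $H$ and $\lambda\{t,s\}\leq\cO(s)$, then $t\to s$ in $G'$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $H_i$ be the elimination DAG of $M_i$, so that $H_1\subset\dots\subset H_{|N|}$.

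$(\Longrightarrow)$ Take $H=H_{|N|}$, and label each edge by the least $i$ for which it belongs to $H_i$. Conditions (i) and (ii) follow from Lemma \ref{lem:elim}, and (iii) from Lemma \ref{lem:parents}.

$(\Longleftarrow)$ By (i) and (ii), the edges with label at most $i$ form a perfect DAG whose skeleton contains $M_i$. By Lemma \ref{lem:elim} this DAG contains $H_i$. Taking $i=\cO(s)$, condition (iii) gives $\pa_{G'}(s)\supset\Pi_{M_{\cO(s)}}(s)$, and Lemma \ref{lem:parents} applies.
\end{proof}

\begin{remark}
The graphs $M_i$ also explain why no labels are needed below a single node $r$, which is the setting of Theorem 3 of \citet{oostrum2022}. Suppose $G'\supset G^*$, let $A$ consist of $r$ and its descendants, and let $t\in\Pi_{G^\rM[A]}(s)$. Then $t$ shares a family $\fa_G(w)$ with some $u\in A$ with $u\geq s$, and $w\leq t<s$. The edge between $t$ and $u$ and the directed paths from $r$ to $s$ and to $u$ all lie in $M_{\cO(s)}$. These paths contain no node older than $s$, so $t\in\Pi_{M_{\cO(s)}}(s)$. Hence $\cP^{G'}\supset\cP^G$ forces $G'$ to contain the whole elimination DAG of $G^\rM[A]$.
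\end{remark}

\subsection{The smallest number of edges}

Call two distinct nodes of an ordered undirected graph $F$ \emph{linked} if they lie in a connected set whose oldest node is one of the two. The number of linked pairs is $\sum_s(|C_F(s)|-1)$. Let $\psi(F)$ be its minimum over all orderings.

\begin{corollary}\label{cor:count}
For every DAG $G$,
\[
\mI(G)=\min_{\cO\ \mathrm{admissible}}\ \sum_{s\in Z}|\Pi_{G^\rM}(s)|,\qquad \mII(G)=\mI(G)+\psi(G^\rB).
\]
\end{corollary}
\begin{proof}
By Proposition \ref{prop:canonical} it is enough to minimise over the graphs $\HI$ and $\HII$. The first line of \eqref{eq:canonical} depends only on the order within $Z$, and the second only on the order within $L$. Finally, $D(s)$ is $C_{G^\rB}(s)$ for the reversed order on $L$.
\end{proof}

We call $G$ \emph{two-layered} if all its edges go from roots to leaves. Every inversion of such a network contains $G^*$.

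\begin{theorem}\label{thm:hard}
The following hold for both goals, with or without the requirement $G'\supset G^*$.
\begin{itemize}
\item[(a)] Deciding whether $G$ has an inversion with at most $k$ edges is NP-complete, even if $G$ has one root and one leaf.
\item[(b)] If the Small Set Expansion Hypothesis holds and $\mathrm{P}\neq\mathrm{NP}$, no polynomial-time algorithm approximates the smallest number of edges within a constant factor, even for two-layered $G$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Proposition \ref{prop:canonical}, an inversion can be verified in polynomial time. A bipartite graph with sides $P,Q$ is a \emph{chain graph} if the neighbourhoods of the nodes of $P$ are nested. For a bipartite graph $F$, let $c(F)$ be the smallest number of edges of a chain graph on the same sides that contains $F$. \citet{yannakakis1981} proved that deciding $c(F)\leq k$ is NP-complete. We may assume that $P\neq\emptyset$, that no node of $Q$ is isolated, and that some node of $Q$ is joined to all of $P$. Indeed, adding such a node increases $c(F)$ by exactly $|P|$.

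Form $G$ by directing $F$ from $P$ to $Q$, and adding a node $r$ with children $P$ and a node $\ell$ with parents $Q$. Its only root is $r$ and its only leaf is $\ell$, so the two goals coincide. The moral graph consists of $F$ and complete graphs on $P\cup\{r\}$ and $Q\cup\{\ell\}$.

By Theorem \ref{thm:main}, every inversion contains a perfect $H$ with $H^\sim\supset G^\rM$. The edges of $H$ between $P$ and $Q$ form a chain graph, since two incomparable neighbourhoods would give a chordless $4$-cycle. So every inversion has at least
\[
\binom{|P|+1}{2}+\binom{|Q|+1}{2}+c(F)
\]
edges. To attain this number, add an optimal chain graph to $G^\rM$. Direct the edges according to the ordering that lists $\ell$, then $Q$, then $P$ by decreasing neighbourhood in the chain graph, and then $r$. The result is perfect and contains $G^*$, and it is an inversion by Theorem \ref{thm:main}.

(b) Let $F=(V,E_F)$ be a graph without isolated nodes. A \emph{hierarchy} is a family of subsets of $V$ that includes $V$ and in which any two sets are nested or disjoint. Its cost is $\sum_{e\in E_F}|S_e|$, where $S_e$ is its smallest member containing both ends of $e$ \citep{dasgupta2016}. Under the stated assumptions, the minimum cost $\hc(F)$ has no constant-factor approximation \citep[Theorem 3.4]{charikar2016}.

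Given an ordering of $E_F$, let $C(e)$ refer to the line graph of $F$, and let $V(e)$ be the set of ends of the edges in $C(e)$. We claim that
\begin{equation}\label{eq:hc}
\hc(F)=\min_{\text{orderings of }E_F}\ \sum_{e\in E_F}|V(e)|.
\end{equation}
If $e<f$ and $V(e)$ meets $V(f)$, then $C(f)\subset C(e)$. So the sets $V(e)$ together with $V$ form a hierarchy, whose cost is at most $\sum_e|V(e)|$. Conversely, given a hierarchy, order the edges by non-increasing $|S_e|$. If $f\geq e$ has an end in $S_e$, then $S_f\subset S_e$. Hence $V(e)\subset S_e$, which proves \eqref{eq:hc}.

For $R\geq1$ write $[R]=\{1,\dots,R\}$. Let $G(F,R)$ be the two-layered DAG with roots $E_F$, leaves $V\times[R]$, and edges $e\to(v,i)$ for $v\in e$. Take $R=|E_F|^2$ and $B=G(F,R)^\rM$. The graph $B[E_F]$ is the line graph of $F$. In an admissible ordering, $\Pi_B(e)$ consists of $V(e)\times[R]$ and fewer than $|E_F|$ roots. Corollary \ref{cor:count} and \eqref{eq:hc} give
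\[
R\hc(F)\leq\mI(G(F,R))\leq2R\hc(F),
\]
which settles Goal I.

For Goal II we first show that
\begin{equation}\label{eq:psi}
R\hc(F)\leq\psi(B)\leq2R\hc(F).
\end{equation}
For the upper bound, list $E_F$ first, in an order attaining \eqref{eq:hc}. Then $C_B(e)=C(e)\cup(V(e)\times[R])$, and $C_B(x)=\{x\}$ for the other nodes $x$. For the lower bound, take any ordering of $B$ and restrict it to $E_F$. For $x\in V(e)\times[R]$, the set $C(e)\cup\{x\}$ is connected and its oldest node is $e$ or $x$. So $e$ and $x$ are linked, and \eqref{eq:psi} follows.

Let $B$ have $n_B$ nodes and $m_B$ edges. It has no isolated nodes, so $n_B\leq2m_B\leq2\psi(B)$. Put $T=2n_Bm_B$ and $\hat G=G(B,T)$. Then $\hat G^\rB$ arises from $B$ by replacing each node with a clique of $T$ copies and each edge with a complete bipartite graph. Keeping the copies of each node consecutive in an optimal ordering of $B$ gives
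\[
\psi(\hat G^\rB)\leq T^2\psi(B)+n_B\binom T2\leq2T^2\psi(B).
\]
Conversely, fix an ordering of $\hat G^\rB$ and choose one copy of each node independently and uniformly. The chosen nodes induce a copy of $B$, so they contain at least $\psi(B)$ linked pairs. Each pair is chosen with probability at most $T^{-2}$, whence $\psi(\hat G^\rB)\geq T^2\psi(B)$. Finally, $\mI(\hat G)\leq m_B(Tn_B+m_B)\leq T^2$. By Corollary \ref{cor:count} and \eqref{eq:psi},
\[
T^2R\hc(F)\leq\mII(\hat G)\leq6T^2R\hc(F).\qedhere
\]
\end{proof}

\subsection{Finding an inversion with few edges}

\begin{theorem}\label{thm:approx}
Given a DAG $G$ on $n\geq2$ nodes, one can find in polynomial time
\begin{itemize}
\item[(a)] a DAG satisfying Goal I with $O(\log^{3/2}(\tw(G^\rM)+2))\cdot\mI(G)$ edges,
\item[(b)] a DAG satisfying Goal II with $O(\log^{3/2}n)\cdot\mII(G)$ edges.
\end{itemize}
\end{theorem}

Both parts come from the next theorem, in which $L$ may be any set of nodes of an undirected graph. As before, admissible means that $L$ precedes $Z$.

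\begin{theorem}\label{thm:elim}
There are a constant $c$ and a polynomial-time algorithm with the following property. Given an undirected graph $F$ with a partition $N=L\cup Z$ of its nodes, $Z\neq\emptyset$, it finds an admissible ordering such that
\[
\sum_{s\in Z}|\Pi(s)|^p\leq c^p\,\bigl(\log(\tw(F[Z])+2)\bigr)^{1+p/2}\sum_{s\in Z}|\Pi^\circ(s)|^p
\]
for every real $p\geq1$ and every admissible ordering $\cO^\circ$. Here $\Pi$ refers to the ordering found and $\Pi^\circ$ to $\cO^\circ$.
\end{theorem}

The algorithm treats each scale $k=1,2,4,\dots$ in turn. It looks for a small set of nodes whose removal leaves components that have treewidth about $k$ and also have only about $k$ neighbours. The size of this set is charged to the nodes with $|\Pi^\circ(s)|\geq k$. The number of neighbours is controlled by a linear program, and this is what makes a bound on the degree unnecessary.

We prepare the proof with three lemmas, which adapt standard techniques. The first two use the bottom-up marking of a tree decomposition familiar from Erd\H{o}s--P\'osa arguments \citep{robertson1986} and protrusion decompositions \citep{kim2016}. The third combines a spreading constraint \citep{even2000} with region growing \citep{leighton1999,garg1996}.

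Suppose that some nodes of an ordered graph are \emph{marked}. Put
\begin{equation}\label{eq:marking}
A(s)=C(s)\setminus\bigcup_{u>s\text{ marked}}C(u),\qquad S=\bigcup_{u\text{ marked}}\bigl(\{u\}\cup\Pi(u)\bigr).
\end{equation}
The set $A(s)$ depends only on the marks of younger nodes. We will always visit the nodes from youngest to oldest, and decide whether to mark $s$ by inspecting $A(s)$. If the width is less than $b$ and $q$ nodes are marked, then $|S|\leq bq$.

\begin{lemma}\label{lem:marking}
The sets $A(u)$ of the marked nodes $u$ are pairwise disjoint. If $K$ is a connected set disjoint from $S$ and $s$ is its oldest node, then $s$ is unmarked, $K\subset A(s)$, and $\partial K\subset A(s)\cup\Pi(s)$.
\end{lemma}
\begin{proof}
Disjointness is immediate from \eqref{eq:marking}, and $s$ is unmarked because $s\notin S$. We have $K\subset C(s)$ and $\partial K\subset C(s)\cup\Pi(s)$. Let $u>s$ be marked. The connected set $K$ avoids $\partial C(u)=\Pi(u)$ and contains $s\notin C(u)$. So neither $K$ nor $\partial K$ meets $C(u)$.
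\end{proof}

\begin{lemma}\label{lem:closure}
Given a graph with an ordering of width less than $b$ and a set $X$ of nodes, one can find in polynomial time a set $X'\supset X$ with $|X'|\leq\frac32|X|$ and the following property. For every connected set $K$, fewer than $4b$ nodes of $X'\cap\partial K$ are older than all nodes of $X'\cap K$. In particular, if $K$ avoids $X'$, it has fewer than $4b$ neighbours in $X'$.
\end{lemma}
\begin{proof}
Let $S_s$ be the union of the sets $\{u\}\cup\Pi(u)$ over marked $u>s$. Mark $s$ if $|A(s)\cap(X\cup S_s)|\geq3b$, and put $X'=X\cup S$. If $q$ nodes are marked, disjointness gives $3bq\leq|X'|\leq|X|+bq$. Hence $bq\leq|X|/2$ and $|X'|\leq\frac32|X|$.

Let $v$ be the oldest node of $K$, and let $t\in X'\cap\partial K$ be older than all nodes of $X'\cap K$. If $v\in X'$, then $t<v$. So $t\in\Pi(v)$, which leaves fewer than $b$ choices.

Otherwise $v$ is unmarked. A marked $u<v$ contributes to $S$ only nodes older than $v$, so
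\[
|A(v)\cap X'|=|A(v)\cap(X\cup S_v)|<3b.
\]
It remains to show that $t\in A(v)\cup\Pi(v)$. Certainly $t\in C(v)\cup\Pi(v)$. Suppose $t\in C(u)$ for a marked $u>v$. The connected set $K\cup\{t\}$ also contains $v\notin C(u)$, so it contains a node $x\in\Pi(u)\subset X'$. Then $x<u\leq t$, so $x\in X'\cap K$ is older than $t$, a contradiction.
\end{proof}

For an integer $b\geq1$, let $h$ be the least positive integer with $2^{h-1}\geq(4h+2)b$, and put $\alpha(b)=4h+3$. Then $\alpha(b)=O(\log(b+1))$.

\begin{lemma}\label{lem:rounding}
Let $V,T$ be disjoint sets of nodes of a graph $F$, let $R\geq1$ be an integer, and suppose an ordering of $F[V]$ of width less than $b$ is given. Let $X^\circ\subset V$ be a smallest set such that every connected subset of $V\setminus X^\circ$ has at most $R$ neighbours in $T$. Without knowing $X^\circ$, one can find in polynomial time a set $X\subset V$ with $|X|\leq\alpha(b)|X^\circ|$ such that every connected subset of $V\setminus X$ has at most $2R$ neighbours in $T$.
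\end{lemma}
\begin{proof}
Minimise $\sum_{v\in V}x_v$ over non-negative variables $x_v$ and $y_{v,t}$, for $v\in V$ and $t\in T$, subject to
\begin{align}
y_{v,t}&\geq1-x_v&&\text{if $v$ and $t$ are joined},\label{eq:lp1}\\
y_{v,t}&\geq y_{u,t}-x_v&&\text{if $u,v\in V$ are joined},\label{eq:lp2}\\
\textstyle\sum_{t\in T}y_{v,t}&\leq R&&\text{for all }v\in V.\label{eq:lp3}
\end{align}
One feasible solution takes $x$ to be the indicator of $X^\circ$, with $y_{v,t}=1$ if $v$ lies in a component of $F[V\setminus X^\circ]$ that has $t$ as a neighbour, and $y_{v,t}=0$ otherwise. Compute an optimal solution, and call $x(A)=\sum_{v\in A}x_v$ the \emph{weight} of $A$. Then $x(V)\leq|X^\circ|$.

In $F[V]$, mark $s$ if $x(A(s))\geq b$. By Lemma \ref{lem:marking}, $|S|\leq x(V)$ and every connected subset of $V\setminus S$ has weight less than $b$. Put $\delta=1/(4h+2)$. Start with $X=S\cup\{v:x_v\geq\delta\}$ and $U=V\setminus X$.

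While $U\neq\emptyset$, choose $v\in U$. For $u\in U$, let $d(u)$ be the least weight of a trail from $v$ to $u$ in $F[U]$, counting both ends, or $\infty$ if there is none. Put $K_\rho=\{u\in U:d(u)\leq\rho\}$ and $\Gamma_\rho=U\cap\partial K_\rho$. For $\rho\geq\delta$ the set $K_\rho$ is connected and contains $v$. We claim that
\begin{equation}\label{eq:ball}
|\Gamma_\rho|\leq x(K_\rho)/\delta\qquad\text{for some }\rho\in[\delta,1/2].
\end{equation}
Suppose not, and put $\mu_i=x(K_{(2i+1)\delta})$ for $0\leq i\leq h$. A node $u$ lies in $\Gamma_\rho$ only if $d(u)-x_u\leq\rho<d(u)$, and we have $x_u<\delta$. Hence, for $0\leq i<h$,
\[
\mu_{i+1}-\mu_i\ \geq\ \int_{(2i+1)\delta}^{(2i+2)\delta}|\Gamma_\rho|\,d\rho\ \geq\ \max\{\delta,\mu_i\}.
\]
The second inequality holds because the integrand is an integer exceeding $\mu_i/\delta$. It follows that $\mu_h\geq2^{h-1}\delta\geq b$. This is impossible for a connected subset of $V\setminus S$, so \eqref{eq:ball} holds.

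There are at most $|U|$ different sets $K_\rho$ to try. Take one satisfying \eqref{eq:ball}, add $\Gamma_\rho$ to $X$, and remove $K_\rho\cup\Gamma_\rho$ from $U$. If $t\in T$ is joined to $u\in K_\rho$, then applying \eqref{eq:lp1} and \eqref{eq:lp2} along a lightest trail gives $y_{v,t}\geq1-d(u)\geq1/2$. By \eqref{eq:lp3}, $K_\rho$ has at most $2R$ neighbours in $T$.

When $U$ is empty, the chosen sets $K_\rho$ are the components of $F[V\setminus X]$. They are disjoint from each other and from $\{v:x_v\geq\delta\}$. Therefore $|X|\leq|S|+x(V)/\delta\leq(4h+3)\,x(V)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:elim}]
Isolated nodes of $F$ contribute nothing in any ordering, so we assume that $Z$ contains none. Put $w=\tw(F[Z])$. Apply Lemma \ref{lem:fhl} to $F[Z]$, and let $\hat w\geq w$ be the width of the resulting ordering $\hat\cO$. Define
\[
\gamma=\bigl\lceil c_0\sqrt{\log(\hat w+2)}\,\bigr\rceil,\qquad\alpha=\alpha(\hat w+1),\qquad b_j=2^{j+1}\gamma,\qquad J=\lceil\log|N|\rceil .
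\]
Then $\gamma=O(\sqrt{\log(w+2)})$ and $\alpha=O(\log(w+2))$. For every non-empty $A\subset Z$, Lemma \ref{lem:fhl} gives an ordering of $F[A]$ of width less than $\gamma(\tw(F[A])+1)$.

Fix $p$ and $\cO^\circ$; they are used only in the analysis. Let $Z_j=\{s\in Z:|\Pi^\circ(s)|\geq2^j\}$, so that $Z_J=\emptyset$. For non-empty $A\subset Z$ we have
\begin{equation}\label{eq:tw}
\tw(F[A])<2^j+|A\cap Z_j|.
\end{equation}
To see this, list $A\cap Z_j$ first and the rest of $A$ according to $\cO^\circ$. Then $\Pi_{F[A]}(s)$ lies in $A\cap Z_j$ if $s\in Z_j$, and in $(A\cap Z_j)\cup\Pi^\circ(s)$ otherwise.

\subsubsection*{Reducing the width}

We construct sets $\emptyset=Y_J\subset\dots\subset Y_0\subset Z$ and orderings $\cO_j$ of $F_j=F[Z\setminus Y_j]$ of width less than $b_j$, such that
\begin{equation}\label{eq:Y}
|Y_j|\leq|Y_{j+1}|+4\gamma|Z_j|\qquad(0\leq j<J).
\end{equation}
Any ordering serves as $\cO_J$. Given $Y_{j+1}$, work in $F_{j+1}$ with $\cO_{j+1}$. Mark $s$ if the algorithm of Lemma \ref{lem:fhl}, applied to $F[A(s)]$, returns an ordering of width at least $b_j$. Put $Y_j=Y_{j+1}\cup S$.

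A marked node $s$ has $\tw(F[A(s)])\geq2^{j+1}$, so $|A(s)\cap Z_j|\geq2^j$ by \eqref{eq:tw}. By Lemma \ref{lem:marking} at most $|Z_j|/2^j$ nodes are marked. Hence $|S|\leq b_{j+1}|Z_j|/2^j=4\gamma|Z_j|$. By the same lemma, each component of $F_j$ lies in $A(s)$ for an unmarked $s$, and so inherits an ordering of width less than $b_j$. Concatenating these orderings gives $\cO_j$.

\subsubsection*{Limiting the neighbours in $Y_j\cup L$}

For $0\leq j\leq J$, apply Lemma \ref{lem:rounding} with $V=Z\setminus Y_j$, $T=Y_j\cup L$, $R=2b_j$ and the restriction of $\hat\cO$. This gives $X_j\subset Z\setminus Y_j$ such that
\begin{equation}\label{eq:Xprop}
\text{every connected subset of $Z\setminus(Y_j\cup X_j)$ has at most $4b_j$ neighbours in $Y_j\cup L$.}
\end{equation}
We claim that
\begin{equation}\label{eq:X}
|X_j|\leq\alpha\Bigl(|Z_j|+\frac{|Y_j|}{2\gamma}\Bigr).
\end{equation}
Work in $F$ with $\cO^\circ$, and mark $s\in Z$ if $|A(s)\cap Y_j|\geq b_j$. At most $|Y_j|/b_j$ nodes are marked. By Lemma \ref{lem:elim}, each set $\{u\}\cup\Pi^\circ(u)$ is complete in the elimination DAG. It contains at most $2^j$ nodes of $Z\setminus Z_j$, because the youngest such node has all the others as parents. So the set $X^\circ=Z_j\cup(S\cap Z)$ satisfies
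\[
|X^\circ|\leq|Z_j|+2^j|Y_j|/b_j=|Z_j|+|Y_j|/(2\gamma).
\]
Let $K\subset Z\setminus X^\circ$ be connected, with oldest node $s$. By Lemma \ref{lem:marking}, $s$ is unmarked and $\partial K\subset A(s)\cup\Pi^\circ(s)$. The set $A(s)$ lies in $Z$ and has fewer than $b_j$ nodes in $Y_j$. Since $s\notin Z_j$, we also have $|\Pi^\circ(s)|<2^j$. Thus $K$ has at most $2b_j$ neighbours in $Y_j\cup L$. The set $X^\circ\setminus Y_j$ is therefore a candidate for the minimum in Lemma \ref{lem:rounding}, which proves \eqref{eq:X}. In particular $X_J=\emptyset$.

\subsubsection*{Construction of the ordering}

Put $Y_{-1}=Z$, $X_{-1}=\emptyset$ and $W_J=\emptyset$. For $j=J-1,\dots,-1$, apply Lemma \ref{lem:closure} in $F_{j+1}$, with ordering $\cO_{j+1}$, to the set $(W_{j+1}\cup Y_j\cup X_j)\setminus Y_{j+1}$. Call the result $X'_j$, and put $W_j=Y_{j+1}\cup X'_j$. Then $W_j\supset W_{j+1}\cup Y_j\cup X_j$ and $W_{-1}=Z$. Since $Y_{j+1}\subset Y_j$, we have
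\begin{equation}\label{eq:W}
|W_j|\leq\tfrac32\bigl(|W_{j+1}|+|Y_j|+|X_j|\bigr).
\end{equation}
Moreover, for $0\leq j\leq J$,
\begin{equation}\label{eq:Wprop}
\text{every connected subset of $Z\setminus W_j$ has at most $8b_{j+1}$ neighbours in $W_j\cup L$.}
\end{equation}
For $j=J$ this follows from $|N|\leq b_J$. For $j<J$ such a set avoids $Y_{j+1}\cup X_{j+1}$, so by \eqref{eq:Xprop} it has at most $4b_{j+1}$ neighbours in $Y_{j+1}\cup L$. By Lemma \ref{lem:closure} it has fewer than $4b_{j+1}$ neighbours in $X'_j$.

The algorithm outputs $L$, followed by the blocks $W_j\setminus W_{j+1}$ for $j=J-1,\dots,-1$. The block $W_j\setminus W_{j+1}$ is a subset of $X'_j$, and is listed according to $\cO_{j+1}$.

\subsubsection*{The number of parents of a node}

Let $s\in W_j\setminus W_{j+1}$, and let $K=C_F(s)$ in the output ordering. Then $K\subset Z\setminus W_{j+1}$, so $K$ is a connected set of $F_{j+1}$. By \eqref{eq:Wprop}, at most $8b_{j+2}$ nodes of $\Pi(s)=\partial K$ lie in $W_{j+1}\cup L$.

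The other nodes of $\Pi(s)$ lie in the block of $s$, and are older than $s$ in $\cO_{j+1}$. The set $X'_j\cap K$ also lies in this block, and $s$ is its oldest node in $\cO_{j+1}$. By Lemma \ref{lem:closure} there are fewer than $4b_{j+1}$ of these other nodes. Hence
\begin{equation}\label{eq:degree}
|\Pi(s)|\leq8b_{j+2}+4b_{j+1}=80\gamma\,2^j.
\end{equation}

\subsubsection*{Summing over the scales}

Put $\Lambda=\sum_{s\in Z}|\Pi^\circ(s)|^p$ and $\sigma_Z=\sum_{j=0}^J2^{pj}|Z_j|$, and define $\sigma_Y,\sigma_X,\sigma_W$ in the same way. Summing a geometric series for each node gives $\sigma_Z\leq2\Lambda$. As $Y_J=W_J=\emptyset$ and $2^{-p}\leq\frac12$, the inequalities \eqref{eq:Y}, \eqref{eq:X} and \eqref{eq:W} give
\[
\sigma_Y\leq\tfrac12\sigma_Y+4\gamma\sigma_Z,\qquad
\sigma_X\leq\alpha\Bigl(\sigma_Z+\frac{\sigma_Y}{2\gamma}\Bigr),\qquad
\sigma_W\leq\tfrac34\sigma_W+\tfrac32(\sigma_Y+\sigma_X).
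\]
Thus $\sigma_Y\leq16\gamma\Lambda$, $\sigma_X\leq10\alpha\Lambda$ and $\sigma_W\leq(96\gamma+60\alpha)\Lambda$.

Every edge of $F$ that meets $Z$ has its younger end in $Z$, so $\Lambda$ is at least the number of these edges. No node of $Z$ is isolated, so $|Z|\leq2\Lambda$. By \eqref{eq:degree},
\[
\sum_{s\in Z}|\Pi(s)|^p\leq(80\gamma)^p\bigl(\sigma_W+2^{-p}|Z|\bigr)\leq(80\gamma)^p(96\gamma+60\alpha+1)\Lambda,
\]
which is the required bound. The algorithm makes $O(|N|\log|N|)$ calls to the polynomial-time procedures of Lemmas \ref{lem:fhl}, \ref{lem:closure} and \ref{lem:rounding}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
If $Z=\emptyset$, the graph without edges satisfies both goals. Otherwise apply Theorem \ref{thm:elim} to $G^\rM$ and return $\HI$. Part (a) follows from the case $p=1$, Proposition \ref{prop:canonical} and Corollary \ref{cor:count}.

For (b) it remains to order $L$. Isolated nodes of $G^\rB$ belong to no linked pair and may be placed anywhere. Let $B$ be the rest of $G^\rB$, which we may assume non-empty. Form $F$ by attaching a new pendant node to each node of $B$, and let the new nodes play the role of $L$ in Theorem \ref{thm:elim}. For an admissible ordering of $F$ and a node $s$ of $B$,
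\[
|\Pi_F(s)|=|C_B(s)|+|\Pi_B(s)|.
\]
Let $\ell$ be the number of linked pairs of $B$ in this ordering. Each node of $\Pi_B(s)$ is linked to $s$, and $B$ has at most $2\ell$ nodes. Summing over the nodes of $B$ gives $\ell\leq\sum_s|\Pi_F(s)|\leq4\ell$. So Theorem \ref{thm:elim} yields an ordering of $G^\rB$ with $O(\log^{3/2}n)\,\psi(G^\rB)$ linked pairs. Use its reverse on $L$, keep the order from (a) on $Z$, and return $\HII$. Corollary \ref{cor:count} gives the bound.
\end{proof}

\begin{corollary}\label{cor:chordal}
For every graph $F$, one can find in polynomial time a chordal supergraph whose total number of edges is within a factor $O(\log^{3/2}(\tw(F)+2))$ of the minimum.
\end{corollary}
\begin{proof}
The chordal graphs are exactly the skeletons of perfect DAGs \citep[see][]{rose1976}. By Lemma \ref{lem:elim}, the minimum is therefore the least value of $\sum_s|\Pi_F(s)|$ over all orderings. Apply Theorem \ref{thm:elim} with $L=\emptyset$ and $p=1$.
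\end{proof}

\begin{remark}
Up to a constant factor, $\sum_s|\Pi_F(s)|^2$ counts the multiplications in the Cholesky factorisation of a matrix with sparsity pattern $F$, when the youngest node is eliminated first. The case $p=2$ shows that the same ordering minimises this count within a factor $O(\log^2(\tw(F)+2))$.
\end{remark}

\section*{Conclusion}

For any number of roots, a graph in which the leaves of $G$ come first is an inversion of $G$ exactly when it has an $L$-perfect subgraph covering the moral graph and, for Goal II, the common-ancestor graph. Minimising the number of edges splits into one ordering problem for the latent nodes and one for the observed nodes. The minimum is hard to compute, but it can be approximated within $O(\log^{3/2}n)$. For Goal I the factor is constant when the moral graph has bounded treewidth.

\subsection*{Further study directions}

A gap remains between the hardness of constant factors and the ratio $O(\log^{3/2}n)$. The constants in our algorithm are also too large to recommend it in practice as it stands.

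The characterisation and the hardness results cover inversions with $G'\supset G^*$, but the algorithm does not enforce this condition. For two-layered networks it holds automatically. We do not know whether a polylogarithmic ratio is possible under this condition for deeper networks.

Finally, our ratios refer to the total number of edges. They give no ratio for the number of edges added to the moral graph, which corresponds to the minimum fill-in problem.

\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(1993)]{agrawal1993}
A.~Agrawal, P.~N. Klein, and R.~Ravi.
Cutting down on fill using nested dissection: provably good elimination orderings.
In \emph{Graph Theory and Sparse Matrix Computation}, pages 31--55. Springer, 1993.

\bibitem[Cao and Sandeep(2016)]{cao2016}
Y.~Cao and R.~B. Sandeep.
Minimum fill-in: inapproximability and almost tight lower bounds.
arXiv:1606.08141, 2016.

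\bibitem[Charikar and Chatziafratis(2016)]{charikar2016}
M.~Charikar and V.~Chatziafratis.
Approximate hierarchical clustering via sparsest cut and spreading metrics.
arXiv:1609.09548, 2016. Also in \emph{Proceedings of SODA 2017}.

\bibitem[Chickering(2002)]{chickering2002}
D.~M. Chickering.
Optimal structure identification with greedy search.
\emph{Journal of Machine Learning Research}, 3:507--554, 2002.

\bibitem[Dasgupta(2016)]{dasgupta2016}
S.~Dasgupta.
A cost function for similarity-based hierarchical clustering.
In \emph{Proceedings of STOC 2016}, pages 118--127, 2016.

\bibitem[Even et~al.(2000)]{even2000}
G.~Even, J.~Naor, S.~Rao, and B.~Schieber.
Divide-and-conquer approximation algorithms via spreading metrics.
\emph{Journal of the ACM}, 47(4):585--616, 2000.

\bibitem[Feige et~al.(2008)]{feige2008}
U.~Feige, M.~Hajiaghayi, and J.~R. Lee.
Improved approximation algorithms for minimum weight vertex separators.
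\emph{SIAM Journal on Computing}, 38(2):629--657, 2008.

\bibitem[Garg et~al.(1996)]{garg1996}
N.~Garg, V.~V. Vazirani, and M.~Yannakakis.
Approximate max-flow min-(multi)cut theorems and their applications.
\emph{SIAM Journal on Computing}, 25(2):235--251, 1996.

\bibitem[Kim et~al.(2016)]{kim2016}
E.~J. Kim, A.~Langer, C.~Paul, F.~Reidl, P.~Rossmanith, I.~Sau, and S.~Sikdar.
Linear kernels and single-exponential algorithms via protrusion decompositions.
\emph{ACM Transactions on Algorithms}, 12(2), 2016.

\bibitem[Lauritzen et~al.(1990)]{lauritzen1990}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer.
Independence properties of directed Markov fields.
\emph{Networks}, 20(5):491--505, 1990.

\bibitem[Leighton and Rao(1999)]{leighton1999}
T.~Leighton and S.~Rao.
Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms.
\emph{Journal of the ACM}, 46(6):787--832, 1999.

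\bibitem[Pearl(1988)]{pearl1988}
J.~Pearl.
\emph{Probabilistic Reasoning in Intelligent Systems}.
Morgan Kaufmann, 1988.

\bibitem[Pe\~na(2011)]{pena2011}
J.~M. Pe\~na.
Finding consensus Bayesian network structures.
\emph{Journal of Artificial Intelligence Research}, 42:661--687, 2011.

\bibitem[Richardson(2003)]{richardson2003}
T.~Richardson.
Markov properties for acyclic directed mixed graphs.
\emph{Scandinavian Journal of Statistics}, 30(1):145--157, 2003.

\bibitem[Robertson and Seymour(1986)]{robertson1986}
N.~Robertson and P.~D. Seymour.
Graph minors. V. Excluding a planar graph.
\emph{Journal of Combinatorial Theory, Series B}, 41(1):92--114, 1986.

\bibitem[Rose et~al.(1976)]{rose1976}
D.~J. Rose, R.~E. Tarjan, and G.~S. Lueker.
Algorithmic aspects of vertex elimination on graphs.
\emph{SIAM Journal on Computing}, 5(2):266--283, 1976.

\bibitem[van Oostrum et~al.(2022)]{oostrum2022}
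J.~van Oostrum, P.~van Hintum, and N.~Ay.
Inversion of Bayesian networks.
arXiv:2212.10649, 2022.

\bibitem[Webb et~al.(2018)]{webb2018}
S.~Webb, A.~Goli\'nski, R.~Zinkov, N.~Siddharth, T.~Rainforth, Y.~W. Teh, and F.~Wood.
Faithful inversion of generative models for effective amortized inference.
\emph{Advances in Neural Information Processing Systems}, 31, 2018.

\bibitem[Wu et~al.(2014)]{wu2014}
Y.~Wu, P.~Austrin, T.~Pitassi, and D.~Liu.
Inapproximability of treewidth, one-shot pebbling, and related layout problems.
\emph{Journal of Artificial Intelligence Research}, 49:569--600, 2014.

\bibitem[Yannakakis(1981)]{yannakakis1981}
M.~Yannakakis.
Computing the minimum fill-in is NP-complete.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 2(1):77--79, 1981.

\end{thebibliography}

\end{document}
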